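# COMPOSE ONCE, CONSULT ABOUT √d: HOW MANY LOG-CONCAVE EXPERTS AN AMORTIZED SAMPLE NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized composition builds a cache from a product of $I$ generative models and then draws each new sample with help from only a few of them. The recent AmCo method keeps one. We determine how few can suffice when the constituents are strongly log-concave densities on $\mathbb R^d$ with bounded condition number and exactly computable log-densities, $I$ is at most polynomial in $d$, and a cache of polynomially many bits is allowed. Up to logarithmic factors, the worst-case answer is $\min\{I,\sqrt d\}$, and the transition is abrupt. For $I\ge d$ and $r$ constituents per sample, the optimal squared Wasserstein error has order $d/r$ until $r$ reaches order $\sqrt d$. A polylogarithmic factor later, it is below any fixed inverse power of $d$. Our sampler builds its cache from four exact anchor samples and draws a new set of constituents for each output. This redrawing is necessary: a scheme with fixed reference models, such as AmCo, needs order $\min\{I,d\}$ of them. The cost we characterize is the number of distinct models that a sample consults, not the number of times each is evaluated.

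## 1 INTRODUCTION

Sampling from a composition of $I$ pretrained models ordinarily involves every model in every sample (Du et al., 2023; Skreta et al., 2025). AmCo (Anonymous, 2027) splits this work into two stages. Stage 1 runs a full composition method and caches $M$ anchor samples with their constituent densities. Stage 2 generates further samples from the cache and a single reference constituent. Its analysis shows that the estimated clean prediction converges at rate $M^{-1/2}$ when the dimension is fixed.

That analysis does not cover the regime in which such methods are used, where the dimension is large and the cache is far from exponential in it. This suggests a question about all two-stage methods: after arbitrary preprocessing into a small cache, how many constituents must a new sample still consult?

We answer it for products of well-conditioned log-concave experts, up to logarithmic factors. Mode finding and low-density regions cause no trouble in this class, so the obstruction comes from amortization itself. For $I$ polynomial in $d$ and a suitable polynomial-size cache, the number of constituents per accurate sample changes from

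$$\Theta(I)\ \text{ without a cache}\qquad\text{to}\qquad \widetilde\Theta(\min\{I,\sqrt d\})\ \text{ with one.}\tag{1}$$

The square root is not explained by subsampling. The average of $r$ constituent energies misses the full average by a function of variance about $d/r$, which suggests that $r\approx d$ are needed. We show that this is correct when the same constituents serve every sample. When the set is redrawn, the output law is a mixture over sets, and their errors can cancel. Cancellation requires the entropy of the set, of order $r$, to exceed $d/r$.

Our contributions, all for this log-concave class, are:

- We construct a two-stage sampler that reaches total variation error $\varepsilon$ at condition number $\kappa$ while consulting $O(\kappa^2\sqrt d\log^3(dI\kappa/\varepsilon))$ constituents per sample. It uses four exact anchors and exact log-densities.
- We prove a nearly matching lower bound for every cache of polynomially many bits, even if consulting a constituent reveals it completely. For $I$ below order $\sqrt{d/\log d}$, not even one constituent can be omitted in the worst case.
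- We determine the optimal Wasserstein error below the threshold, and show that fixed references cost order $\min\{I,d\}$.

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 Products of Experts

Let $I\ge2$ and write $\operatorname{avg}_i=\frac1I\sum_{i=1}^I$. The constituents are probability densities $q^{(i)}=e^{-V_i}$ on $\mathbb R^d$, where $V_i\in C^2$ satisfies

$$\mathrm{Id}\preceq\nabla^2V_i\preceq\kappa\,\mathrm{Id},\qquad |\arg\min V_i|\le\sqrt{Id}.\tag{2}$$

The target is

$$\pi\propto\prod_{i=1}^I\big(q^{(i)}\big)^{1/I}=e^{-V},\qquad V=\operatorname{avg}_iV_i.\tag{3}$$

The exponent $1/I$ is a choice of units. Take a plain product of $I$ experts whose potentials have Hessians in $[1,\kappa]$ and whose modes lie within $\sqrt d$ of the origin. It has the form (2)–(3) after space is dilated by $\sqrt I$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

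### 2.2 Two-Stage Schemes

An **$(S,r)$-scheme** has two parts.

- *Stage 1* is any randomized map from $(V_1,\dots,V_I)$ to a cache $\mathsf c\in\{0,1\}^S$.
- *Stage 2* reads $\mathsf c$, uses fresh randomness, adaptively *activates* at most $r$ constituents, and outputs a point.

Activating constituent $i$ gives unlimited access to $V_i$. In particular, it gives the constituent's density, score and clean prediction at every noise level. A scheme has **fixed references** if the cache determines a set of at most $r$ constituents outside which Stage 2 never activates any.

Let $\hat\pi_{\mathsf c}$ be the output law given the cache. We compare $\hat\pi_{\mathsf c}$ with $\pi$, because it is the law from which repeated Stage-2 runs draw. Averaging over caches before comparing would make it optimal to replay one anchor forever.

With its anchors and densities stored at finite precision, AmCo is an $(S,1)$-scheme with fixed references. This holds for any correction coefficient and any number of steps.

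## 3 AMORTIZED COMPOSITION WITH √d CONSTITUENTS

Fix $\varepsilon\in(0,1/2]$ and set

$$L=\log\frac{dI\kappa}{\varepsilon},\quad R=\lceil\sqrt d\,\rceil,\quad \eta=\frac1{110\kappa},\quad \lambda=C_0\kappa\sqrt d\,L^2,\quad n=1+\Big\lceil\frac4\eta\log\frac{16d}{\eta\varepsilon^2}\Big\rceil,$$

where $C_0$ is a large universal constant.

### 3.1 Stage 1: A Four-Anchor Cache

Draw independent anchors $z_1,z_2,z_3,z_4\sim\pi$. Each has one job.

1. *Remove linear parts.* Let $b_i$ be $\nabla V_i(z_1)$ rounded to within distance 1, and put $f_i(x)=V_i(x)-\langle b_i,x\rangle$.
2. *Remove shared directions.* Choose $R$ *basis* constituents $j_1,\dots,j_R$. Let $c_i\in\mathbb R^R$ be the ridge regression coefficients of $\nabla f_i(z_2)$ on the basis gradients at $z_2$, as specified in Lemma 5.
3. *Center.* Define the residuals
$$\rho_i=f_i-\sum_{l=1}^Rc_{il}f_{j_l}-e_i,\tag{4}$$
where the integer $e_i$ is chosen so that $|\rho_i(z_3)|\le1$.
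4. *Initialize.* Keep a rounded copy $\bar z_4$ of $z_4$.

The cache holds the basis indices, all $b_i,c_i,e_i$, and $\bar z_4$, with $O(L)$ bits per number. If a number overflows, the cache records failure and Stage 2 returns 0.

By construction,

$$V=B+\operatorname{avg}_i\rho_i,\qquad B(x)=\langle\operatorname{avg}_ib_i,x\rangle+\sum_l(\operatorname{avg}_ic_{il})f_{j_l}(x)+\operatorname{avg}_ie_i.\tag{5}$$

Evaluating $B$ needs only the basis. Evaluating $\rho_i$ needs the basis and constituent $i$.

### 3.2 Stage 2: Redrawing the Active Set

Given $x\sim\pi$, let $J$ be a multiset containing each $i$ an independent $\mathrm{Poisson}((\lambda-\rho_i(x))/I)$ number of times. This is the auxiliary variable of Zhang & De Sa (2019). Its likelihood is proportional to

$$e^{\operatorname{avg}_i\rho_i(x)}\prod_{i\in J}\big(1-\rho_i(x)/\lambda\big).$$

The first factor cancels the residual term in (5). The law of $x$ given $J$ therefore involves only the basis and $J$.

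We alternate between $J$ and $x$, with a Gaussian auxiliary variable $y$ that makes the conditional law log-concave. Fix a convex $C^2$ function $\psi$ with $0\le\psi'\le3/\lambda$ and $\psi(u)=-\log(1-u/\lambda)$ for $|u|\le\lambda/2$. Define

$$Q(x\mid y,J)\propto\exp\Big(-B(x)-\frac{|x-y|^2}{2\eta}-\sum_{i\in J}\psi(\rho_i(x))\Big).\tag{6}$$

> **Algorithm 1** (Stage 2)
>
> Activate the basis and set $x\leftarrow\bar z_4$.
>
> **Repeat** $n$ times:
>
> 1. Draw a list $J^+$ of $\mathrm{Poisson}(2\lambda)$ independent uniform indices. If $|J^+|>4\lambda$ or $\|\sum_{i\in J^+}c_ic_i^\top\|>200\lambda/R$, abort and return 0.
> 2. Activate $J^+$. Keep each entry $i$ independently with probability $\frac12-\frac{\rho_i(x)}{2\lambda}$, clipped to $[0,1]$. Call the kept list $J$.
> 3. Draw $y\sim\mathcal N(x,\eta\,\mathrm{Id})$.
> 4. Draw a new $x\sim Q(\cdot\mid y,J)$.
>
> **Return** $x$.

The density in step 4 is strongly log-concave (Lemma 8) and involves only active constituents.

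### 3.3 Error Analysis

**Theorem 1** (About $\sqrt d$ constituents suffice). *For all constituents satisfying (2), the scheme above has*

$$S\le C\,I\,d\,L,\qquad r\le C\kappa^2\sqrt d\,L^3,\qquad \mathbb E_{\mathsf c}\,\mathrm{TV}(\hat\pi_{\mathsf c},\pi)\le\varepsilon .$$

Two requirements determine $\lambda$. The Poisson intensities must be positive, which needs $\lambda\gtrsim|\rho_i|\approx\sqrt d$. The multiset $J$ must also reveal little about any one direction of $x$, or the chain will mix slowly. This needs $\lambda$ to exceed the top eigenvalue of $\operatorname{avg}_i\nabla\rho_i\nabla\rho_i^\top$.

Without regression, that eigenvalue can have order $d$. Regression on $R$ constituents reduces it to about $d/R$ at the anchor $z_2$. The coefficients remain useful elsewhere because each inner product $\langle\nabla f_i,\nabla f_j\rangle$ fluctuates by only about $\sqrt d$ under $\pi$. Both requirements are thus met at the same scale.

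Applying Theorem 1 with $\varepsilon/N$ in place of $\varepsilon$ gives $N$ outputs whose joint law is within $\varepsilon$ of $\pi^{\otimes N}$. The same four anchors serve them all, and the cost per sample grows polylogarithmically in $N$. The proof is in Appendix A.

## 4 LIMITS OF AMORTIZATION

### 4.1 Lower Bound

**Theorem 2** (Fewer do not suffice). *Let $\kappa=2$, let $k\ge1$ be an integer, and consider an $(S,r)$-scheme with $S\le d^k$ and $r\ge1$. Suppose that one of the following holds:*

*(a) $r\le\min\{I/2,\ c\sqrt d/k^7\}$;*

*(b) the scheme has fixed references and $r\le\min\{I/2,\ c\,d/k^{14}\}$;*

*(c) $r<I$ and $I^2\log I\le c\,d/k^{14}$.*

*Then there are constituents satisfying (2) such that, for every cache value $\mathsf c$,*

$$\mathrm{TV}(\hat\pi_{\mathsf c},\pi)\ge0.99 .$$

*Moreover, $W_1(\hat\pi_{\mathsf c},\pi)\ge ck^{-7}\sqrt{d/r}$ in cases (a) and (b), and $W_1(\hat\pi_{\mathsf c},\pi)\ge ck^{-7}\sqrt d/I$ in case (c).*

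The hard constituents are Gaussians perturbed by independent random polynomials of degree $2k+2$. These have too many degrees of freedom to fit in the cache. The unactivated constituents displace the target by about $\sqrt{d/r}$, whereas the choice of active set can account for a displacement of only about $\sqrt r$.

For $r=1$, Theorem 2 applies to AmCo. Already with two constituents, every polynomial-size cache leaves a worst-case error of constant order per coordinate. This is consistent with its central limit theorem, in which $d$ is fixed as $M\to\infty$.

### 4.2 Compositional Cost

Two elementary bounds complete the picture.

**Proposition 3.**

*(i) For $1\le r\le I$, there is a scheme with fixed references and $S\le CId\log(dI\kappa)$ such that, under (2), $W_2^2(\hat\pi_{\mathsf c},\pi)\le4\kappa^2d/r$ and $\mathrm{TV}(\hat\pi_{\mathsf c},\pi)\le\kappa\sqrt{d/r}$.*

*(ii) Every scheme with $S=0$ and $r\le I/2$ has total variation error at least $0.99-15/\sqrt d$ on some Gaussian instance of (2).*

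Table 1 collects the consequences.

**Table 1:** Constituents per sample needed for worst-case total variation error $1/2$. Here $\kappa=2$, $d$ is large, $I\le d^{O(1)}$, and the cache has $d^k$ bits for a sufficiently large fixed $k$.

| Scheme | Necessary | Sufficient |
|---|---|---|
| No cache | $\Omega(I)$ | $I$ |
| Cache, fixed references | $\Omega(\min\{I,d\})$ | $O(\min\{I,d\})$ |
| Cache, unrestricted choice | $\Omega(\min\{I,\sqrt d\})$ | $O(\min\{I,\sqrt d\log^3d\})$ |

Let $\mathcal E(r)$ be the infimum over $(d^k,r)$-schemes of the supremum over (2) of $\mathbb E\,W_2^2(\hat\pi_{\mathsf c},\pi)$.

**Corollary 4** (Abrupt transition). *Fix an integer $k\ge4$ and $a>0$. Let $\kappa=2$ and $d\le I\le d^2$. For all sufficiently large $d$,*

$$c_k\frac dr\le\mathcal E(r)\le16\frac dr\quad\text{if }1\le r\le c_k\sqrt d,\qquad\qquad \mathcal E(r)\le d^{-a}\quad\text{if }r\ge C_a\sqrt d\log^3d .$$

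The optimal squared error thus falls from order $\sqrt d$ to $d^{-a}$ while $r$ grows by a polylogarithmic factor. Proofs for this section are in Appendix B.

## 5 RELATED WORKS

**Composition of diffusion models.** Du et al. (2023) and Skreta et al. (2025) sample compositions by MCMC and by sequential Monte Carlo, using all constituents. AmCo (Anonymous, 2027) supplies the two-stage format and the use of constituents as control variates. Query lower bounds for diffusion sampling, such as that of Xun & Price (2026), concern repeated calls to one model without a cache.

**Sampling with subsets of factors.** Exact minibatch MCMC includes the methods of Maclaurin & Adams (2014), Zhang & De Sa (2019) and Zhang et al. (2020). Our Poisson variable is taken from this line of work. The spectral-gap guarantees in the latter two papers use a batch size quadratic in a bound on the energy variation, which corresponds to order $d$ here. We show that a batch size linear in that variation suffices, once the shared directions are regressed out and $x$ is drawn from its full conditional.

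Precomputed Taylor control variates appear in Bierkens et al. (2019) and Cornish et al. (2019). Lee et al. (2021) sample finite sums with $\widetilde O(I+\kappa\max\{d,\sqrt{Id}\})$ gradient calls, and Chen et al. (2026) obtain high accuracy from stochastic queries. Those two works count evaluations, which Theorem 1 does not bound. We know of no earlier upper or lower bound that locates the number of distinct factors needed after preprocessing at $\sqrt d$.

**Techniques.** The Gaussian auxiliary variable is that of the proximal sampler (Lee et al., 2021; Chen et al., 2022). Lemma 5 is a standard ridge Nyström argument (Bach, 2013; Alaoui & Mahoney, 2015), and Proposition 3(i) is Maurey's sampling argument. Lemma 10 uses Marton's (1996) transportation method.

Bizeul & Klartag (2025) bound the metric entropy of Lipschitz functions under log-concave measures in terms of the number of polynomials of a given degree. This is the phenomenon that defeats the cache in Theorem 2. The preprint arXiv:2612.27425 obtains high-dimensional Wasserstein guarantees from polynomial transports fitted to samples. Such approximations bear on the case $r=0$ and on the dependence on $k$, which we do not optimize.

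## 6 CONCLUSION

For well-conditioned log-concave products, a polynomial-size cache reduces the number of constituents behind each accurate sample to about $\min\{I,\sqrt d\}$, and no further in the worst case. Reaching this limit for large $I$ requires changing the constituents from sample to sample.

The upper bound assumes exact anchors and exact log-densities, which learned models only approximate. It also treats step 4 of Algorithm 1 as an exact draw, and implementing that draw evaluates each active constituent many times. Theorem 2 gives a lower bound on the total number of evaluations as well. Whether $\widetilde O(\sqrt d)$ evaluations suffice remains open.

## A ANALYSIS OF THE SAMPLER

### A.1 Standard Inequalities

Let $\nu\propto e^{-U}$ with $\nabla^2U\succeq a\,\mathrm{Id}$. The Poincaré, Talagrand and log-Sobolev inequalities (Bakry et al., 2014) give $\operatorname{Var}_\nu F\le a^{-1}\mathbb E_\nu|\nabla F|^2$ and

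$$\frac a2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\frac1{2a}\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2.\tag{7}$$

When $a=1$, integration by parts gives $\mathbb E_\nu|X-\arg\min U|^2\le d$. In that case we also have (Aida & Stroock, 1994; Chen et al., 2022)

$$\|F-\mathbb E_\nu F\|_{L^p(\nu)}\le\sqrt p\,\|\nabla F\|_{L^p(\nu)}\quad(p\ge2),\tag{8}$$

$$\mathrm{KL}(\mu_\eta\|\nu_\eta)\le\frac{\mathrm{KL}(\mu\|\nu)}{1+\eta},\qquad \mu_\eta:=\mu*\mathcal N(0,\eta\,\mathrm{Id}).\tag{9}$$

We use two matrix Chernoff bounds (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $b$.

- If $\mathbb EY=\mathrm{Id}$, then $\mathbb P(Y\not\succeq\frac12\mathrm{Id})\le De^{-1/(8b)}$.
- If $\|\mathbb EY\|\le u$ and $t\ge eu$, then $\mathbb P(\|Y\|\ge t)\le D(eu/t)^{t/b}$.

In this appendix, $\|a\|_I=(\operatorname{avg}_ia_i^2)^{1/2}$, $x^*=\arg\min V$, and $\delta=\varepsilon/(16n)$. Note that $n\le C\kappa L$, $\log(1/\delta)\le CL$, and $|x^*|\le\kappa\sqrt{Id}$.

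### A.2 The Cache

**Lemma 5** (Basis). *Let $\phi_1,\dots,\phi_I\in\mathbb R^d$ and $\sigma=\max_i|\phi_i|$. There are indices $j_1,\dots,j_R$ and vectors $c_i\in\mathbb R^R$ with $O(\log(2d))$-bit entries such that $\phi_i^\perp=\phi_i-\sum_lc_{il}\phi_{j_l}$ satisfies*

$$|c_i|\le2,\qquad\operatorname{avg}_ic_ic_i^\top\preceq\frac6R\mathrm{Id},\qquad|\phi_i^\perp|\le2\sigma,\qquad\sup_{\|a\|_I\le1}|\operatorname{avg}_ia_i\phi_i^\perp|^2\le\frac{C\sigma^2\log(2d)}R.$$

*Proof.* Assume $\sigma>0$. Put $\alpha=8\sigma^2\log(2d)$, $\Sigma=\operatorname{avg}_i\phi_i\phi_i^\top$ and $A_0=\alpha\,\mathrm{Id}+R\Sigma$. Draw the $j_l$ independently and uniformly. Let $F$ have columns $\phi_{j_l}$, and let $A=\alpha\,\mathrm{Id}+FF^\top$.

The matrix $A_0^{-1/2}AA_0^{-1/2}$ has mean $\mathrm{Id}$. After splitting its deterministic term into equal pieces, it is a sum of independent terms of norm at most $\sigma^2/\alpha$. Hence $A\succeq A_0/2\succeq R\Sigma/2$ with probability at least $1/2$. Fix such a draw.

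Set $c_i=F^\top A^{-1}\phi_i$, so that $\phi_i^\perp=\alpha A^{-1}\phi_i$. Then $|\phi_i^\perp|\le\sigma$ and $|c_i|^2\le\sigma^2/\alpha\le1$. Since $A^{-1}\Sigma A^{-1}\preceq(2/R)A^{-1}$,

$$\operatorname{avg}_ic_ic_i^\top\preceq\frac2RF^\top A^{-1}F\preceq\frac2R\mathrm{Id},\qquad\operatorname{avg}_i\phi_i^\perp\phi_i^{\perp\top}\preceq\frac{2\alpha^2}RA^{-1}\preceq\frac{2\alpha}R\mathrm{Id}.$$

Finally, round each $c_i$ to within Euclidean distance $1/R$. This moves $\phi_i^\perp$ by at most $\sigma/\sqrt R$. The stated bounds follow from the triangle and Cauchy–Schwarz inequalities. ∎

Stage 1 applies the lemma to $\phi_i=\nabla f_i(z_2)$. It gives $\|c_i\|_1\le2\sqrt R$, and $\|\operatorname{avg}_ia_ic_i\|_1\le\sqrt6$ whenever $\|a\|_I\le1$. Therefore, up to additive constants,

$$\rho_i\ \text{ and }\ \operatorname{avg}_ia_i\rho_i\ \text{ have the form }\sum_jw_jf_j,\text{ with }\|w\|_1\le3\sqrt R\ \text{ and }\ \|w\|_1\le4\text{ respectively.}\tag{10}$$

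In particular, everywhere on $\mathbb R^d$,

$$\|\nabla^2\rho_i\|\le3\kappa\sqrt R,\qquad\|\nabla^2\operatorname{avg}_ia_i\rho_i\|\le4\kappa,\qquad\|\nabla^2B\|\le3\kappa.\tag{11}$$

**Lemma 6** (Typical set). *With probability at least $1-3\delta$ over $z_1,z_2,z_3$, there is a closed set $G_0$ with $\pi(G_0)\ge1-\delta$ and the following property. On $G=\{x:\operatorname{dist}(x,G_0)\le1\}$, the map $\rho=(\rho_1,\dots,\rho_I)$ satisfies*

$$\max_i|\rho_i(x)|\le\tau:=C\kappa\sqrt d\,L,\qquad\|\rho(x)-\rho(x')\|_I^2\le\Lambda|x-x'|^2,\quad\Lambda:=C\kappa^2\sqrt d\,L^2 .$$

*Moreover, $G_0$ and $z_1,z_2,z_3$ lie within $C\sqrt{dL}$ of $x^*$.*

*Proof.* We use (8) with $p=CL$, followed by Markov's inequality and union bounds.

*First anchor.* With probability at least $1-\delta$, $|z_1-x^*|\le C\sqrt{dL}$. Since $|\nabla f_i(x)|\le1+\kappa|x-z_1|$, we then have $\|\nabla f_i\|_{L^p(\pi)}\le C\kappa\sqrt{dL}$.

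Let $K_{ij}(x)=\langle\nabla f_i(x),\nabla f_j(x)\rangle$. Its gradient has norm at most $\kappa(|\nabla f_i|+|\nabla f_j|)$. Hence the set $G_1$ on which

$$|x-x^*|\le C\sqrt{dL}\quad\text{and}\quad\max_{i,j}|K_{ij}(x)-\mathbb E_\pi K_{ij}|\le C\kappa^2\sqrt d\,L$$

has measure at least $1-\delta/2$.

*Second anchor.* With probability at least $1-\delta$, $z_2\in G_1$, and then $\sigma\le C\kappa\sqrt{dL}$ in Lemma 5. For any $w$, we have $|\sum_jw_j\nabla f_j(x)|^2=w^\top K(x)w$. For $x\in G_1$, and also in expectation under $\pi$, this differs from its value at $z_2$ by at most $C\|w\|_1^2\kappa^2\sqrt d\,L$. Lemma 5 and (10) now give, for $x\in G_1$,

$$|\nabla\rho_i(x)|^2\le C\kappa^2dL,\qquad\sup_{\|a\|_I\le1}|\operatorname{avg}_ia_i\nabla\rho_i(x)|^2\le C\kappa^2\sqrt d\,L^2.\tag{12}$$

They also give $\mathbb E_\pi|\nabla\rho_i|^2\le C\kappa^2dL$. By (11) and (8), $\|\nabla\rho_i\|_{L^p(\pi)}\le C\kappa\sqrt{dL}$.

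Let $G_0$ be the subset of $G_1$ on which $\max_i|\rho_i-\mathbb E_\pi\rho_i|\le C\kappa\sqrt d\,L$. It does not depend on the constants $e_i$. One more application of (8) gives $\pi(G_0)\ge1-\delta$.

*Third anchor.* With probability at least $1-\delta$, $z_3\in G_0$. Then $|\rho_i|\le C\kappa\sqrt d\,L$ on $G_0$. By (11), this bound and (12) extend to $G$ with larger constants.

*Lipschitz bound.* Take $x,x'\in G$ at distance $D$. Taylor's formula, with (11) and (12), gives

$$\|\rho(x)-\rho(x')\|_I\le C\kappa d^{1/4}L\,D+2\kappa D^2.$$

The left side is also at most $2\tau$. Since $\min\{2\kappa D^2,2\tau\}\le2\sqrt{\kappa\tau}\,D$, the claim follows. ∎

On this event, and when $z_4\in G_0$, all cached numbers are bounded by a polynomial in $d,I,\kappa,L$, so none overflows. We condition on the event of Lemma 6 until the proof of Theorem 1. We take $C_0$ large enough that $\lambda\ge2\tau$ and $\lambda\ge8\eta\Lambda$.

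### A.3 An Ideal Chain

By Kirszbraun's theorem, $\rho|_G$ extends to a $\sqrt\Lambda$-Lipschitz map from $\mathbb R^d$ to $(\mathbb R^I,\|\cdot\|_I)$. Clip each coordinate of the extension to $[-\tau,\tau]$ and call the result $\tilde\rho$. It is still $\sqrt\Lambda$-Lipschitz and equals $\rho$ on $G$. It is used only in the analysis.

Let $P$ be the following joint law. First $x\sim\pi$. Then, independently given $x$, we draw $y\sim\mathcal N(x,\eta\,\mathrm{Id})$ and $J\sim\mathsf P_x$, where $\mathsf P_x$ has independent Poisson multiplicities with means $(\lambda-\tilde\rho_i(x))/I$.

One round of the *ideal chain* draws $(y,J)$ given $x$ and then a new $x\sim P(\cdot\mid y,J)$. Its stationary law is $\pi$.

**Lemma 7** (Mixing). *Start the ideal chain at $z_4\sim\pi$. If $\nu_n^{z_4}$ is its law after $n$ rounds given $z_4$, then $\mathbb E\,\mathrm{TV}(\nu_n^{z_4},\pi)\le\varepsilon/4$.*

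*Proof.* Since $\mathrm{KL}(\mathrm{Poisson}(u)\|\mathrm{Poisson}(v))\le(u-v)^2/v$,

$$\mathrm{KL}(\mathsf P_x\|\mathsf P_{x'})\le\frac2\lambda\|\tilde\rho(x)-\tilde\rho(x')\|_I^2\le\frac{|x-x'|^2}{4\eta}.\tag{13}$$

Let the current law be $\nu$, with $\mathrm{KL}(\nu\|\pi)<\infty$. Given $y$, the law of $J$ is a mixture of the $\mathsf P_x$, over $\nu(\cdot\mid y)$ or over $\pi(\cdot\mid y)$ according to the input law. Couple these two conditionals optimally. By joint convexity of KL and (13), the divergence between the two mixtures is at most

$$\frac1{4\eta}W_2^2\big(\nu(\cdot\mid y),\pi(\cdot\mid y)\big)\le\frac12\mathrm{KL}\big(\nu(\cdot\mid y)\,\|\,\pi(\cdot\mid y)\big).$$

Here we used (7) and the fact that $\pi(\cdot\mid y)$ is $\eta^{-1}$-strongly log-concave.

By the chain rule and (9), the divergence between the two laws of $(y,J)$ is at most

$$\mathrm{KL}(\nu_\eta\|\pi_\eta)+\tfrac12\big[\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu_\eta\|\pi_\eta)\big]\le(1-\eta/4)\,\mathrm{KL}(\nu\|\pi).$$

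By data processing, a full round contracts KL by the same factor.

For the first round, convexity and (13) bound the divergence by $\frac3{4\eta}\mathbb E_{X\sim\pi}|z_4-X|^2$. Its mean over $z_4$ is at most $2d/\eta$. After $n$ rounds, the mean divergence is therefore at most $\varepsilon^2/8$. Pinsker's and Jensen's inequalities finish the proof. ∎

### A.4 Comparison with Algorithm 1

**Lemma 8** (Conditional update). *If $J$ is contained in a list that passes the test in step 1, then $Q(\cdot\mid y,J)$ is 1-strongly log-concave and*

$$\mathrm{TV}\big(P(\cdot\mid y,J),Q(\cdot\mid y,J)\big)\le2P(G_0^c\mid y,J).$$

*Proof.* Fix $x$ and a unit vector $v$. Put $h_l=v^\top\nabla^2V_{j_l}(x)v$, so that $|h|^2\le R\kappa^2$. The test and Cauchy–Schwarz give

$$\sum_{i\in J}|v^\top\nabla^2\rho_i(x)v|\le4\lambda\kappa+\sum_{i\in J^+}|\langle c_i,h\rangle|\le4\lambda\kappa+\Big(4\lambda\cdot\frac{200\lambda}R\cdot R\kappa^2\Big)^{1/2}\le33\lambda\kappa .$$

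The terms $\psi''(\rho_i)\nabla\rho_i\nabla\rho_i^\top$ are positive semidefinite. With (11), the potential in (6) thus has Hessian at least $(110-3-99)\kappa\,\mathrm{Id}\succeq\mathrm{Id}$.

Write $P$ and $Q$ for the two conditional laws. By (5), their densities are proportional on $G$. Let $u=P(G_0^c)$. We may assume $u\le1/2$.

Apply the Poincaré inequality for $Q$ to $\chi(x)=(1-\operatorname{dist}(x,G_0))_+$. This gives

$$Q(G_0)\,Q(G^c)\le\operatorname{Var}_Q\chi\le Q(G\setminus G_0).$$

Consequently,

$$Q(G^c)\le\frac{Q(G\setminus G_0)}{Q(G_0)}=\frac{P(G\setminus G_0)}{P(G_0)}\le2u.$$

The two laws agree after conditioning on $G$, so their distance is at most $\max\{P(G^c),Q(G^c)\}\le2u$. ∎

**Proof of Theorem 1.** The cache has $O(Id)$ numbers of $O(L)$ bits. Every run activates at most $R+4\lambda n\le C\kappa^2\sqrt d\,L^3$ constituents.

The list $J^+$ is drawn independently of the state. By the Poisson tail bound, Lemma 5 and the upper matrix Chernoff bound, a round aborts with probability at most $e^{-\lambda/2}+Re^{-50\lambda/R}\le\delta$.

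Realize the ideal chain from $z_4$ by thinning the same lists $J^+$, using $\tilde\rho$ and never aborting. This chain is stationary. Couple Algorithm 1 to it until they first disagree. In each round, disagreement has three possible causes:

- The ideal state lies outside $G_0$. This has probability at most $\delta$.
- The algorithm aborts. This has probability at most $\delta$.
- The updates of $x$ differ. By Lemma 8, this has probability at most $2\,\mathbb E\,P(G_0^c\mid y,J)\le2\delta$.

The first round has one more cause, the rounding of $z_4$. Store it to within $\zeta=\delta/(\sqrt\Lambda+\eta^{-1/2})\le1$, which takes $O(L)$ bits per coordinate. If $z_4\in G_0$, then $\bar z_4\in G$. The kept lists then differ with probability at most $\sqrt\Lambda\,\zeta$. The Gaussian draws can be coupled to differ with probability at most $\zeta/\sqrt\eta$.

Adding Lemma 7 and the failure probability in Lemma 6 gives

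$$\mathbb E\,\mathrm{TV}(\hat\pi_{\mathsf c},\pi)\le\varepsilon/4+(4n+4)\delta\le\varepsilon.\qquad∎$$

## B PROOFS OF THE LIMITS

### B.1 Hard Constituents

Fix integers $1\le r<m\le\min\{I,d\}$ and set

$$\ell=2k+2,\qquad s=\frac{\sqrt{m-r}}m,\qquad\Delta=\frac{c_1s\sqrt d}{\ell^7},$$

where $c_1$ is a small universal constant. We assume $\Delta^2\ge45$. This forces $d\ge45\ell^{14}/c_1^2$, so $d$ and $\sqrt d/\ell$ exceed any required universal constant.

Split the constituents into $m$ groups whose sizes differ by at most one. Group $g$ contains a fraction $w_g\in[1/(2m),2/m]$ of them.

Fix a smooth positive function $\omega$ on $[0,\infty)$ with $\omega(u)\ge\sqrt u$, and with equality for $u\ge1$. Define

$$\Phi(x)=\frac{2x/\sqrt d}{\omega(4|x|^2/d)}.$$

Then $|\Phi|\le1$, and $\Phi(x)=x/|x|$ when $|x|\ge\sqrt d/2$. Direct differentiation gives $\|D\Phi\|\le C/\sqrt d$ and $\|D^2\Phi\|\le C/d$ in operator norm.

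A *standard polynomial* is $H(z)=\langle\theta,z^{\otimes\ell}\rangle$, where the tensor $\theta$ has independent standard Gaussian entries. Its covariance is $\langle z,z'\rangle^\ell$. Let $\|H\|$ be its supremum norm on the unit ball.

By Banach's (1938) theorem, $\|H\|$ equals the norm of the associated symmetric multilinear form. Hence $|\nabla H|\le\ell\|H\|$ and $\|\nabla^2H\|\le\ell^2\|H\|$ on the ball. It follows that $\|H\|$ is at most twice the maximum of $|H|$ on a $1/(2\ell)$-net of the sphere. Such a net can be chosen with at most $(5\ell)^d$ points. Therefore

$$\|H\|\le C\sqrt{d\ell}\tag{14}$$

with probability at least $1-e^{-3d}$.

Set $\beta=c_0\sqrt d/\ell^{5/2}$. For a small enough $c_0$, (14) implies

$$\|\nabla^2(\beta H\circ\Phi)\|\le\tfrac14,\qquad|\nabla(\beta H\circ\Phi)|\le\frac{\sqrt d}{4\ell}\quad\text{on }\mathbb R^d.\tag{15}$$

Take independent standard polynomials $H_1,\dots,H_m$, with coefficients $\theta=(\theta_1,\dots,\theta_m)$. Give every constituent in group $g$ the potential

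$$\tfrac34|x|^2+\beta H_g(\Phi(x))+\text{normalizing constant}.$$

Let $\pi_\theta\propto e^{-V_\theta}$ be the resulting target.

For $A\subset\{1,\dots,m\}$ with $|A|=r$, write $\sum_{g\notin A}w_gH_g=s_AH_A$, where $s_A^2=\sum_{g\notin A}w_g^2$. Then $s_A\in[s/2,2s]$, and $H_A$ is a standard polynomial independent of $\theta_A=(\theta_g)_{g\in A}$.

Call $\theta$ *good* if every $H_g$ and every $H_A$ satisfies (14). This has probability at least $1-2^{m+1}e^{-3d}\ge1/2$. For good $\theta$, the potentials are even and have Hessians in $[1,2]$, so they satisfy (2).

### B.2 Separation

**Lemma 9.** *Fix $A$ and a good $\theta'$. Set $\theta_A=\theta'_A$ and draw the other blocks of $\theta$ afresh. Then*

$$\mathbb P\big(\theta\text{ is good and }W_1(\pi_\theta,\pi_{\theta'})\le\Delta\big)\le\exp(-d^{k+1}).$$

*Proof.* Let $\mu=\pi_{\theta'}$ and $D=s_A\beta(H_A-H_A')\circ\Phi$. Up to a constant, $D=V_\theta-V_{\theta'}$.

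*Step 1: the scores differ.* The Gaussian field $\nabla(H_A\circ\Phi)$ has covariance kernel

$$\mathcal K(x,x')=D\Phi(x)^\top\big[\ell\,o^{\ell-1}\mathrm{Id}+\ell(\ell-1)\,o^{\ell-2}\,\Phi(x')\Phi(x)^\top\big]D\Phi(x'),$$

where $o=\langle\Phi(x),\Phi(x')\rangle$. Let $\xi_1,\xi_2,\dots$ be the eigenvalues of its covariance operator on $L^2(\mu;\mathbb R^d)$.

The identity $\mathbb E_\mu\langle X,\nabla V_{\theta'}(X)\rangle=d$ gives $d/2\le\mathbb E_\mu|X|^2\le d$. Also $\operatorname{Var}_\mu|X|\le1$. Thus the shell $\sqrt d/2\le|x|\le2\sqrt d$ has $\mu$-measure at least $1/2$. On this shell, $\operatorname{tr}\mathcal K(x,x)=\ell(d-1)/|x|^2\ge\ell/8$. Hence

$$T_1:=\sum_j\xi_j\ge\ell/16.$$

Next, $\|\mathcal K(x,x')\|_F\le C\ell^2|o|^{\ell-2}/\sqrt d$ and $|o|\le C|\langle x,\Phi(x')\rangle|/\sqrt d$. The measure $\mu$ is centered, so (8) applied to linear functions gives

$$T_2:=\sum_j\xi_j^2=\iint\|\mathcal K\|_F^2\,d\mu\,d\mu\le\frac{C\ell^4}d\Big(\frac{C\ell}d\Big)^{\ell-2}.$$

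Anderson's (1955) inequality says that shifting a symmetric convex set cannot increase its measure under a centered Gaussian. Laurent & Massart (2000) show that $\mathbb P(\sum_j\xi_jZ_j^2\le T_1-2\sqrt{T_2u})\le e^{-u}$ for independent standard Gaussians $Z_j$. Together these give

$$\mathbb P\Big(\|\nabla((H_A-H_A')\circ\Phi)\|_{L^2(\mu)}^2\le\frac{T_1}2\Big)\le\exp\Big(-\frac{T_1^2}{16T_2}\Big)\le\exp\Big(-d\Big(\frac d{C\ell}\Big)^{\ell-2}\Big)\le\exp(-d^{k+1}).$$

Outside this event,

$$\mathcal I:=\mathbb E_\mu|\nabla D|^2\ge b\,s^2d,\qquad b=\frac{c_0^2}{128\ell^4}.$$

*Step 2: the laws differ.* Suppose also that $\theta$ is good. By (15), $\|\nabla^2D\|\le s\le1$ and $|\nabla D|\le s\sqrt d/\ell$. For $t=b/4\le1/2$, the map $T(x)=x-t\nabla D(x)$ is a diffeomorphism. Changing variables,

$$0\le\mathrm{KL}(T_\#\mu\|\pi_\theta)=\mathrm{KL}(\mu\|\pi_\theta)+\mathbb E_\mu\big[V_\theta\circ T-V_\theta-\log\det(\mathrm{Id}-t\nabla^2D)\big].$$

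We use $\nabla^2V_\theta\preceq2\,\mathrm{Id}$ and $-\log(1-u)\le u+u^2$ for $|u|\le1/2$. The bracket is then at most

$$t\big(\operatorname{tr}\nabla^2D-\langle\nabla V_\theta,\nabla D\rangle\big)+t^2|\nabla D|^2+t^2s^2d.$$

By integration by parts, its first term has $\mu$-mean $-t\mathcal I$. Therefore

$$\mathrm{KL}(\mu\|\pi_\theta)\ge(t-t^2)\mathcal I-t^2s^2d\ge b^2s^2d/16.$$

Finally, $\mathbb E_\mu D-\mathbb E_{\pi_\theta}D=\mathrm{KL}(\mu\|\pi_\theta)+\mathrm{KL}(\pi_\theta\|\mu)$. Dividing by the Lipschitz bound for $D$ gives $W_1(\mu,\pi_\theta)\ge b^2\ell s\sqrt d/16$. This exceeds $\Delta$ when $c_1$ is small. ∎

### B.3 Counting What a Scheme Can Reach

Put $p=e^{-\Delta^2/128}$. Say that a sub-probability measure $\mu$ *reaches* $\pi$ if there is a measure $\Gamma$ on $\mathbb R^d\times\mathbb R^d$ such that:

- $\Gamma$ has mass at least $p$ and is supported on $\{|x-x'|\le\Delta/4\}$;
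- its first marginal is at most $\mu$, and its second is at most $\pi$.

The largest mass of such a partial coupling is weakly upper semicontinuous in $(\mu,\pi)$, so reaching is a measurable condition.

**Lemma 10.** *If $\mu$ reaches $N\ge2/p^2$ probability measures $\pi_1,\dots,\pi_N$, each 1-strongly log-concave, then $W_1(\pi_j,\pi_l)\le\Delta$ for some $j\ne l$.*

*Proof.* Let $\Gamma_j$ be the witnesses. Write their first marginals as $g_j\mu$, with $0\le g_j\le1$. By Cauchy–Schwarz, $\int(\sum_jg_j)^2d\mu\ge N^2p^2$. The diagonal terms contribute at most $N\le N^2p^2/2$. So $\int g_jg_l\,d\mu\ge p^2/2$ for some $j\ne l$.

Let $\nu$ be the normalization of $g_jg_l\mu$. Reweight $\Gamma_j$ by $g_l(x)$ and normalize. This couples $\nu$, within distance $\Delta/4$, to a probability measure bounded by $(2/p^2)\pi_j$. By (7),

$$W_1(\nu,\pi_j)\le\Delta/4+\sqrt{2\log(2/p^2)}\le\Delta/2,$$

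where the last step uses $\Delta^2\ge45$. The same bound holds for $\pi_l$. ∎

**Proof of Theorem 2.** A run of Stage 2 touches at most $r$ groups. Pad the set of touched groups by a fixed rule to a set $A$ of size $r$. For fixed references, pad the groups of the reference set instead.

Let $\mu_{\mathsf c,A}$ be the output law restricted to runs labelled $A$, so that

$$\hat\pi_{\mathsf c}=\sum_A\mu_{\mathsf c,A}.$$

A run labelled $A$ is unchanged when the other groups are altered and its random seed is kept. Hence $\mu_{\mathsf c,A}$ depends on $\theta$ only through $\theta_A$.

Fix $\mathsf c$, $A$ and $\theta_A$. Among the good completions $\theta$ for which $\mu_{\mathsf c,A}$ reaches $\pi_\theta$, choose a maximal family whose targets have pairwise $W_1$ distance greater than $\Delta$. By Lemma 10, it has fewer than $2/p^2$ members. Every such completion has its target within $\Delta$ of a member's target. By Lemma 9, these completions have total probability at most $2p^{-2}\exp(-d^{k+1})$.

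Average over $\theta_A$ and take a union bound over $\mathsf c$ and $A$. The probability that $\theta$ is good and some $\mu_{\mathsf c,A}$ reaches $\pi_\theta$ is at most

$$2^S\,2^m\cdot2p^{-2}\exp(-d^{k+1})<\tfrac12,$$

because $S\le d^k$, $m\le d$ and $\Delta^2\le d$. So there is a good $\theta$ whose target is reached by none of these measures.

Fix this $\theta$, any cache value, and any coupling $(\hat X,X)$ of $\hat\pi_{\mathsf c}$ and $\pi_\theta$. Split the coupling according to the densities $d\mu_{\mathsf c,A}/d\hat\pi_{\mathsf c}$. Each piece gives mass less than $p$ to $\{|\hat X-X|\le\Delta/4\}$. Thus

$$\mathbb P\big(|\hat X-X|\le\Delta/4\big)\le N_{\rm sets}\,e^{-\Delta^2/128},\tag{16}$$

where $N_{\rm sets}=\binom mr$ in general and $N_{\rm sets}=1$ for fixed references.

It remains to choose $m$.

- In case (a), take $m=2r$. Then $\Delta^2=c_1^2d/(4r\ell^{14})$ and $N_{\rm sets}\le4^r$.
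- In case (b), take $m=2r$. Then $\Delta$ is the same and $N_{\rm sets}=1$.
- In case (c), we may assume $r=I-1$, and we take $m=I$. Then $\Delta^2=c_1^2d/(I^2\ell^{14})$ and $N_{\rm sets}=I$.

In each case, the hypothesis with a small enough $c$ ensures that $m\le d$, that $\Delta^2\ge45$, and that (16) is at most $0.01$. This gives $\mathrm{TV}\ge0.99$ and $W_1\ge0.99\,\Delta/4$. Since $\ell\le4k$, the stated bounds follow. ∎

### B.4 Remaining Proofs

**Proof of Proposition 3.** (i) Cache $b_i$, equal to $\nabla V_i(x^*)$ rounded to within distance 1, and let $f_i=V_i-\langle b_i,\cdot\rangle$. Then $\mathbb E_\pi|\nabla f_i|^2\le4\kappa^2d$.

For independent uniform indices $j_1,\dots,j_r$, the potential

$$U=\langle\operatorname{avg}_ib_i,\cdot\rangle+\frac1r\sum_lf_{j_l}$$

is 1-strongly convex. The mean of $\mathbb E_\pi|\nabla U-\nabla V|^2$ over the indices is at most $4\kappa^2d/r$. Cache indices that attain this bound, and let Stage 2 sample from the density proportional to $e^{-U}$. The claims follow from (7) and Pinsker's inequality.

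(ii) Let $q^{(i)}=\mathcal N(u_iv,\mathrm{Id})$, where $v$ is a unit vector and the $u_i$ are independent and uniform on $[-\sqrt{Id},\sqrt{Id}]$. The target is $\mathcal N(\bar uv,\mathrm{Id})$ with $\bar u=\operatorname{avg}_iu_i$.

Given the transcript of Stage 2, at least $I/2$ of the $u_i$ remain independent and uniform. So $\bar u$ has a log-concave conditional law with variance at least $d/6$. A one-dimensional log-concave density is bounded by its inverse standard deviation, here by $\sqrt{6/d}$.

The output therefore lies in the slab $\{x:|\langle x,v\rangle-\bar u|\le3\}$ with average probability at most $15/\sqrt d$. The target gives this slab probability more than $0.99$. ∎

**Proof of Corollary 4.** The first pair of bounds follows from Theorem 2(a), the inequality $W_2\ge W_1$, and Proposition 3(i).

For the last bound, apply Theorem 1 with $\varepsilon=d^{-a-5}$. Project its output onto the centered ball of radius $\varrho=2\sqrt{Id}+d$, using the projection $\Pi$. Then

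$$\mathbb E\,W_2^2(\Pi_\#\hat\pi_{\mathsf c},\pi)\le8\varrho^2\varepsilon+2\,\mathbb E_\pi(|X|-\varrho)_+^2\le d^{-a}$$

for large $d$, by $|x^*|\le2\sqrt{Id}$ and (8). Both upper-bound schemes use $O_a(d^3\log d)\le d^k$ bits. ∎
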